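\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\x}{{\bf x}}
\newcommand{\LL}{\mathcal L}
\newcommand{\op}{o_P(1)}
\newcommand{\mup}{\overline m}
\newcommand{\mlo}{\underline m}

\begin{document}

\title{Coherence and the underdog rule: some selection theorems\\ for a mean field game with private and social utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the binary mean field game of Dai Pra, Sartori and Tolotti, in which players are rewarded for agreeing with the majority and with a private field. Those authors conjectured that the feedback Nash equilibrium of the $N$-player game selects a \emph{coherent} equilibrium, one with the sign of the initial mean $m_0$, and among these the best one for the \emph{underdogs}, whose field opposes $m_0$. We prove this in several regimes. In all results but the last, players err at a rate $N^{-1/2}\ll\eta_N\ll1$, which leaves the mean field game unchanged. For subpopulations of equal proportions with fields $\e_+>1$ and $-\e$, $m_0>0$ and a long horizon, the underdogs impose the unpolarized equilibrium whenever $1/2<\e<1$, although polarization would lower the total cost. The threshold is sharp: for $\e<1/2$ the polarized equilibrium is selected if $m_0>1/2$ or $\e_+\ge20$. For fields $\pm\e$ and exactly equal sizes, we prove coherence for all parameters. In that setting we prove the full conjecture if $\e<1/2<m_0$, or if $\e\le2/5$ and the horizon is long. Coherence fails at long horizons when one type has proportion above $(1+\e)/2$. Finally, in the original noiseless game with $\e$ close to $1$, the conjecture holds for every horizon $T\ge3$.

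\bigskip
\noindent\textbf{Keywords}: Mean field games; Equilibrium selection; Feedback Nash equilibria; Random field; Phase transition

\medskip
\noindent\textbf{JEL Classification}: C73; D91

\medskip
\noindent\textbf{MSC Classification}: 91A16; 49N80; 60J27
\end{abstract}

\section{Introduction}

In this paper we ask which equilibrium of a mean field game is chosen by its $N$-player version, for the model of Dai Pra, Sartori and Tolotti \cite{DST}. Each player holds an opinion $x_i=\pm1$ and pays a quadratic cost for the rate at which she changes it. At time $T$ she receives $x_i(m_N+y_i)$, where $m_N$ is the mean opinion and $y_i=\pm\e$ is her private field. The $N$-player game has a unique Markov perfect equilibrium, whereas the mean field game has up to five equilibria. Suppose that the initial mean $m_0$ is positive, and call \emph{favorites} the players with positive field and \emph{underdogs} the others. From simulations with $N=30$ and $N=60$, three properties are proposed in \cite{DST}:
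\begin{itemize}
\item \emph{coherence} (Property 1): the selected value of $m_N(T)$ is positive;
\item \emph{switching} (Property 2): for some $\e$, it passes from polarized (above $\e$) to unpolarized (below $\e$), or conversely, as $T$ varies;
\item the \emph{underdog rule} (Property 3): among the coherent equilibria, it is the one that minimizes the cost of the underdogs.
\end{itemize}
The last property is the surprising one. It says that a crowd of selfish and individually negligible players gets its way as if it were a single player, even against the interest of the population as a whole.

The available theory does not reach these questions. Convergence of feedback equilibria is known when the master equation has a smooth solution \cite{CDLL,BC,CP}. Compactness methods describe limit points as weak equilibria, but do not select among them \cite{La}. For potential games, minimizers of the potential are selected by a suitable vanishing common noise \cite{CD}, and by $N$-player limits in linear-quadratic models \cite{DF,CDi}. Daudin, Jackson and Seeger \cite{DJS} recently proved this selection for open-loop equilibria of submodular potential games with generic initial data, and remark that the closed-loop case seems to need different ideas. The closest results to ours are \cite{CDFP,BZ}; see also \cite{HL}. They treat feedback equilibria of two-state games without fields, where symmetry keeps the discontinuity of the limiting value at $m=0$. With a field the state of the population is two-dimensional. The discontinuity between the polarized and unpolarized phases then moves, and no symmetry locates it.

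Our main tool is a way to push this discontinuity in a known direction without locating it. A player standing next to it is \emph{pivotal}: her own flip changes the probability of the macroscopic outcome by an amount of order one. Far from the deadline this effect outweighs her ordinary incentive to flip. She therefore moves toward the phase that her own subpopulation prefers, and the next player becomes pivotal. For a fixed number of players, contagion of this kind is known from games with asynchronous moves \cite{LM,CKLS}. We show that it advances at a macroscopic speed, so that the horizon required does not depend on $N$. We also show that it can prevail over a second subpopulation with the opposite interest.

We obtain the underdog rule at long horizons, with the sharp threshold $\e=1/2$, when the field of the favorites is strong enough (Theorem \ref{th:main}). For the symmetric field and exactly equal sizes, we prove coherence for all parameters (Theorem \ref{th:coh}) and the underdog rule in explicit parts of the range $\e<1/2$ (Theorem \ref{th:weak}). We also show that a bias in the proportions can destroy coherence (Theorem \ref{th:bias}). These four results assume a background flip rate, as in \cite{HL,BZ}, which here vanishes as $N\to\infty$. For the game exactly as posed in \cite{DST}, we prove switching, and the underdog rule for $T\ge3$, when $\e$ is close to $1$ (Theorem \ref{th:exact}). We do not settle the symmetric field for the values $0.5\le\e\le0.7$ simulated in \cite{DST}.

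Section \ref{sec:model} presents the game and Section \ref{sec:res} the results. Section \ref{sec:mech} explains the mechanism and states the estimates behind it. Section \ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{A binary game with two subpopulations}\label{sec:model}

\subsection{The $N$-player game}

Player $i$ has state $x_i\in\{-1,1\}$ and a fixed field $y_i$, equal to $\e_+>0$ for favorites and to $-\e<0$ for underdogs. The proportion of favorites tends to $p\in(0,1)$. For a configuration $\x$, let $m_N$ be the mean state and $m^y$ the mean state of the players with field $y$. Set
\[
a:=\tfrac12(1-m^{\e_+}),\qquad b:=\tfrac12(1+m^{-\e}).
\]
Thus $a$ is the fraction of favorites at $-1$, and $b$ is the fraction of underdogs at $+1$. At time $0$ both means $m^y$ tend to $m_0$. The independent fields and initial states of \cite{DST} satisfy these assumptions almost surely, with $p=1/2$ and $\e_+=\e$.

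Player $i$ flips at rate $u_i+\eta$, where $u_i\ge0$ is her feedback control and $\eta=\eta_N\ge0$ is a rate of errors. She maximizes
\[
\E\Big[x_i(T)\big(m_N(T)+y_i\big)-\frac12\int_0^Tu_i^2\,dt\Big].
\]
Let $\x^j$ be $\x$ with $x_j$ flipped, let $\nabla^jf(\x):=f(\x^j)-f(\x)$, and let $\tau$ be the time left to play. The equilibrium rewards $w_i(\tau,\x)$ and controls solve
\begin{equation}\label{nash}
\partial_\tau w_i=\sum_{j\ne i}(u_j+\eta)\nabla^jw_i+\eta\nabla^iw_i+\tfrac12u_i^2,\qquad u_i=(\nabla^iw_i)^+,\qquad w_i(0,\x)=x_i(m_N+y_i).
\end{equation}
The maximum principle gives $|w_i|\le1+|y_i|$. Hence \eqref{nash} has a unique global solution, and the rates are bounded uniformly in $N$. By uniqueness, the solution is invariant under relabeling players with the same field. The equilibrium generator is $\LL:=\sum_j(u_j+\eta)\nabla^j$. Except in Theorem \ref{th:exact}, we assume
\begin{equation}\label{noise}
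\eta_N\to0,\qquad N\eta_N^2\to\infty.
\end{equation}

\subsection{The mean field game}

The errors disappear in the limit, and we recall from \cite[Section 2]{DST} the solution of the limit game. A player in state $s$ who expects the final mean $\mu$ has reward $V_s(\tau,\mu+y)$, where
\[
V_s(\tau,h)=\begin{cases}|h|&\text{if }sh\ge0,\\ |h|-|z(\tau,h)|&\text{if }sh<0,\end{cases}
\qquad z(\tau,h):=\frac{2h}{1+|h|\tau}.
\]
She flips at rate $(-sz)^+$, so the mean of her subpopulation obeys $\dot m^y=z-m^y|z|$. Put $q(h):=(1+|h|\tau)^{-2}$ and $A(h):=\operatorname{sign}(h)(1-q(h))$. Starting from $(a,b)$ with horizon $\tau$, the final means of the subpopulations and of the whole population are
\[
\Phi^y(\mu):=A(\mu+y)+m^yq(\mu+y),\qquad \Phi:=p\,\Phi^{\e_+}+(1-p)\Phi^{-\e}.
\]
The map $\Phi:\mathbb R\to[-1,1]$ is continuous and nondecreasing. Its fixed points are the \emph{equilibria}; we write $\mlo$ for the smallest and $\mup$ for the largest. When $p=1/2$,
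\begin{equation}\label{Phi}
\Phi(\mu)=\begin{cases}b\,q(\e-\mu)-a\,q(\e_++\mu)&\text{if }-\e_+\le\mu\le\e,\\ 1-(1-b)\,q(\mu-\e)-a\,q(\e_++\mu)&\text{if }\mu\ge\e.\end{cases}
\end{equation}
For $m_0>0$, an equilibrium $\mu$ is \emph{coherent} if $\mu>0$. It is then \emph{polarized} if $\mu>\e$, and \emph{unpolarized} otherwise. Its cost for the underdogs is
\[
J^{(-\e)}(\mu):=-\tfrac{1+m_0}2V_{1}(T,\mu-\e)-\tfrac{1-m_0}2V_{-1}(T,\mu-\e).
\]

\section{The selected equilibria}\label{sec:res}

We say that \emph{the underdog rule holds} if $J^{(-\e)}$ has a unique minimizer $m^*$ among the coherent equilibria, and $m_N(T)\to m^*$ in probability. All limits are taken as $N\to\infty$ with $T$ fixed. Thresholds $T_0$ may depend on the parameters, but not on $N$.

We begin with \emph{committed} favorites, $\e_+>1$, who prefer to end at $+1$ whatever the majority does.

\begin{theorem}[The underdog rule with committed favorites]\label{th:main}
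Assume \eqref{noise}, $p=1/2$, $\e_+>1$ and $m_0>0$.
\begin{itemize}
\item[(i)] Suppose $1/2<\e<1$. There is $T_0$ such that, for $T\ge T_0$, the underdog rule holds and $m^*$ is unpolarized.
\item[(ii)] Suppose $\e<1/2$. There is $T_0$ such that the underdog rule holds, with $m^*=\mup$ polarized, in each of the following cases:
\begin{itemize}
\item[(a)] $m_0>1/2$ and $T>0$ is arbitrary;
\item[(b)] $\e\le2/5$ and $T\ge T_0$;
\item[(c)] $\e_+\ge20$ and $T\ge T_0$.
\end{itemize}
\end{itemize}
\end{theorem}

For $\e_+\ge20$ this gives the long-horizon selection for every $m_0>0$ and every $\e\in(0,1)\setminus\{1/2\}$. In case (i) there is also a polarized equilibrium close to $1$. For large $T$ it would raise the reward of each favorite by about $1$, and the average reward by about $1-\e$. It is rejected even if the population starts at $m_0=1$, and however small the advantage $2\e-1$ of the underdogs is.

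We turn to the symmetric field. We call the game \emph{balanced} if $\e_+=\e$ and each subpopulation has exactly $N/2$ players.

\begin{theorem}[Coherence]\label{th:coh}
Assume \eqref{noise} and let the game be balanced. For all $\e,T,m_0>0$,
\[
\sup_{t\le T}\big(m_0e^{-2(1+\e)t}-m_N(t)\big)^+\to0\quad\text{in probability.}
\]
Every limit law of $m_N(T)$ is supported between the smallest and the largest coherent equilibrium. In particular, $m_N(T)$ converges to the coherent equilibrium whenever there is only one.
\end{theorem}

The last statement covers regions 1, 5, 6 and 9 of the phase diagram in \cite{DST}.

\begin{theorem}[Weak symmetric field]\label{th:weak}
Assume \eqref{noise}, let the game be balanced, and let $m_0>0$ and $\e<1/2$. There is $T_0$ such that the underdog rule holds, with $m^*=\mup$ polarized, in each of the following cases:
\begin{itemize}
\item[(a)] $m_0>1/2$ and $T>0$ is arbitrary;
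\item[(b)] $\e\le2/5$ and $T\ge T_0$.
\end{itemize}
\end{theorem}

The next result needs neither errors nor exact balance, so it applies to the model of \cite{DST} as it stands.

\begin{theorem}[Strong symmetric field]\label{th:exact}
There is $\e_0<1$ with the following property. Let $p=1/2$ and $\e_+=\e\in[\e_0,1)$, and let $\eta_N\to0$, the choice $\eta_N=0$ being allowed. Then for all $m_0>0$ and $T\ge3$ the underdog rule holds, and $0<m^*<1/6$.
\end{theorem}

This proves switching. Take $m_0>\e$. Since the rates are bounded, $m_N(T)>\e$ with probability tending to one when $T$ is small. A polarized coherent equilibrium exists for every $T$, because $\Phi(\e)\ge m_0>\e$. By $T=3$, however, the $N$-player game has abandoned it.

Finally, coherence depends on the balance between the two types.

\begin{theorem}[Loss of coherence]\label{th:bias}
Assume \eqref{noise} and $\e_+=\e<2p-1$. There is $T_0$ such that, for $T\ge T_0$ and every $m_0\in[-1,1]$, we have $m_N(T)\to\mup>\e$ in probability.
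\end{theorem}

\section{The mechanism behind the selection}\label{sec:mech}

Given $(\tau,\x)$, let $(X_t)_{t\le\tau}$ be the equilibrium process started at $\x$ with horizon $\tau$, and let $M:=m_N(X_\tau)$. A \emph{convergent start} is a sequence $(\tau_N,\x_N)$, possibly along a subsequence of $N$, for which $(\tau_N,a,b)$ converges. The objects $\Phi,\mlo,\mup$ then refer to the limit. By compactness, estimates valid for all convergent starts hold uniformly for bounded $\tau$. We write $\op$ for a term that tends to $0$ in probability.

\subsection{An outside observer}

Consider an extra agent with field $y$ who watches the game but has no effect on it. Her optimal reward $W^y_s(\tau,\x)$ in state $s$ solves
\begin{equation}\label{obs}
(\partial_\tau-\LL)W_s^y=\tfrac12\big((W^y_{-s}-W^y_s)^+\big)^2,\qquad W^y_s(0,\x)=s(m_N+y).
\end{equation}
The difference $Z^y:=W^y_1-W^y_{-1}$ satisfies $(\partial_\tau-\LL)Z^y=-\frac12Z^y|Z^y|$.

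\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If $\bar W(\tau)$ solves the equations in \eqref{obs}, with any initial value, and does not depend on $\x$, then $W^y_s-\bar W_s(\tau)\le\E\max_{s'}\big(s'(M+y)-\bar W_{s'}(0)\big)$. Moreover, $\E[s(M+y)]\le W_s^y\le\E|M+y|$.
\item[(ii)] For each $h\in\mathbb R$ there is a random variable $0\le\Gamma\le(1+|h|\tau)^{-1/2}$ such that
\[
Z^y(\tau,\x)=z(\tau,h)+2\,\E\big[\Gamma\,(M+y-h)\big].
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:obs}
Under \eqref{noise}, uniformly in $i$, $\x$ and bounded $\tau$,
\begin{equation}\label{rate}
u_i(\tau,\x)=\big(W^{y_i}_{-x_i}(\tau,\x^i)-W^{y_i}_{x_i}(\tau,\x)+o(1)\big)^+,
\end{equation}
and
\begin{equation}\label{drift}
m^y(X_t)=m^y(\x)+\int_0^t\big(Z^y-m^y|Z^y|\big)(\tau-t',X_{t'})\,dt'+R_t,\qquad \E\sup_{t\le\tau}|R_t|\to0.
\end{equation}
\end{lemma}

This is the only place where the lower bound on $\eta_N$ is used. The underlying idea, that noise leaves few players pivotal along a typical path, is due to \cite{FLP,AS}; see \cite{La} for diffusive mean field games. Players can still be pivotal at particular configurations, since \eqref{rate} involves $W$ at $\x^i$ as well as at $\x$.

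The next lemma is the usual monotonicity argument for games with complementarities \cite{MR}.

\begin{lemma}\label{lem:sand}
Assume \eqref{noise}. Take a convergent start along which $M$ converges in law, and let $[\ell,\ell']$ be the convex hull of the support of the limit. Then
\[
\Phi^y(\ell)-\op\le m^y(X_\tau)\le\Phi^y(\ell')+\op.
\]
Consequently $\Phi(\ell)\le\ell$, $\Phi(\ell')\ge\ell'$ and $\mlo\le\ell\le\ell'\le\mup$.
\end{lemma}

\subsection{Holding a region and enlarging it}

A \emph{group} is either one subpopulation, whose size we call $n$, or the whole population, in which case we require $p=1/2$ and put $n=N/2$. Fix a target state $s$. Let $k(\x)$ be the number of members of the group in state $-s$, and let $\xi:=k/n$. A flip by a member is \emph{inward} if it lowers $k$, and \emph{outward} otherwise.

The group can hold the region $\{\xi\le r\}$ if staying there gives its members the best outcome available.

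\begin{proposition}\label{prop:hold}
Assume \eqref{noise}. Let $r>0$ and $\tau_0\ge0$ satisfy:
\begin{itemize}
\item[(H0)] from $\{\xi\le r\}$ with horizon $\tau_0$, we have $\xi(X_{\tau_0})\le r+\op$. This is automatic if $\tau_0=0$.
\end{itemize}
Suppose also that for every convergent start whose limit has $\tau\ge\tau_0$ and $\xi\le r$ there is a number $\hat m$, depending only on the limit, such that:
\begin{itemize}
\item[(H1)] for each field $y$ of the group there is $h'<\hat h:=s(\hat m+y)$ with $-h'-\op\le s(M+y)\le\hat h+\op$;
\item[(H2)] if $\xi(X_\tau)\le r+\op$, then $M\to\hat m$ in probability.
\end{itemize}
Then $\xi(X_\tau)\le r+\op$ and $M\to\hat m$ in probability, for every convergent start with $\tau_N\ge\tau_0$ and $\xi(\x_N)\le r$.
\end{proposition}

Far from the deadline this region grows. By Lemma \ref{lem:basic}(ii), the risk of a bad outcome affects the ordinary incentive $Z^y$ only through a factor of order $\tau^{-1/2}$. In the rate \eqref{rate} of a pivotal player it enters with no such factor.

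Let $m_\infty$ be the outcome the group aims at. Suppose that $h_y:=s(m_\infty+y)>0$ for each field $y$ of the group, and define the expected shortfall
\[
\delta(\tau,\x):=\E\big(s(m_\infty-M)\big)^+.
\]

\begin{proposition}\label{prop:sweep}
In addition to the hypotheses of Proposition \ref{prop:hold}, suppose there are constants $K>0$, $r_1>r$ and $\Delta_y>0$ such that, for $\tau$ in any bounded subset of $[1,\infty)$ and $N$ large,
\begin{equation}\label{Q}
\E\big[h_y-|M+y|\big]\ge\Delta_y\,\delta-\frac K{\tau^2}\ \text{ on }\{\xi\le r_1\},\qquad \delta\le\frac K{\tau^2}\ \text{ on }\{\xi\le r\},
\end{equation}
for each field $y$ of the group. If the group is the whole population, suppose further that $\Delta_{\e_+}=1$, $\Delta_{-\e}\ge1/5$ and $r>1/3$.

Then for each $r'\in(r,r_1)$ there is $T_0$ with the following property. If the horizon is $T\ge T_0$ and $\limsup\xi(\x_N)<r'$, then $\xi(X_T)\le r+\op$.
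\end{proposition}

When the group is one subpopulation, the proof uses a barrier that depends only on $\tau$ and $k$. The flips of the other subpopulation, pivotal or not, cannot break such a barrier. This is why the opposite interest of the favorites plays no role in Theorem \ref{th:main}(i).

\section{Conclusions}\label{sec:concl}

In the regimes treated here, a subpopulation does behave like a single player, as suggested in \cite{DST}. Its members need not cooperate for this to happen. It is enough that they become pivotal one after another in the backward induction. The threshold $\e=1/2$ is also where the two competing phases have equal Curie--Weiss energy, but the proofs make no use of a potential.

Several cases remain open. For the symmetric field we do not know the long-horizon selection when $1/2\le\e<\e_0$, nor when $2/5<\e<1/2$ and $m_0\le1/2$. In the first range the two polarized phases may meet. Both types prefer a fair lottery between those phases to the unpolarized outcome, and our barriers do not control such lotteries. Beyond the cases stated in Section \ref{sec:res}, we make no claim about the underdog rule at intermediate horizons. Finally, we do not know whether Theorem \ref{th:coh} survives the removal of the errors, or the imbalance of order $\sqrt N$ produced by independent fields.

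\appendix
\section{Proof of results}

Constants $C$ do not depend on $N$. Several proofs use a first contact argument. Suppose that $(\partial_\tau-\LL)F\le0$ and that $F$ starts strictly below $\psi$. At the first time and place where $F=\psi$, we have $\partial_\tau\psi\le\LL F$ and $\nabla^jF\le\nabla^j\psi$ for all $j$.

\subsection*{Proof of Lemma \ref{lem:basic}}

(i) If $s$ maximizes $W_s-\bar W_s$ at some point, then $W_{-s}-W_s\le\bar W_{-s}-\bar W_s$ there. Hence $(\partial_\tau-\LL)\max_s(W_s-\bar W_s)\le0$ for almost every $\tau$, and Dynkin's formula gives the first claim. The choice $\bar W=0$ gives the upper bound on $W_s$. The lower bound follows from $(\partial_\tau-\LL)W_s\ge0$.

(ii) Since $\partial_\tau z=-\frac12z|z|$, we have $(\partial_\tau-\LL)(Z-z)=-c\,(Z-z)$ with
\[
c=\frac{Z|Z|-z|z|}{2(Z-z)}\ge\frac{|z|}4.
\]
Indeed, $c=(|Z|+|z|)/2$ if the signs agree, and $c=(Z^2+z^2)/(2|Z|+2|z|)$ if they do not. The claim is the Feynman--Kac formula with $\Gamma=\exp(-\int c)$, because $\int_0^\tau|z|/4=\frac12\log(1+|h|\tau)$.\qed

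\subsection*{Proof of Lemma \ref{lem:obs}}

Let $I_i:=\max_{s,y}|\nabla^iW^y_s|$. Let $\tilde X$ be a process in which player $i$ flips at any feedback rate in $[\eta,C]$, while the others keep their equilibrium rates.

\medskip\noindent
{\bf Claim.} $\E\int_0^\tau I_i(\tau-t,\tilde X_t)\,dt\to0$ uniformly.

{\it Proof.} The process $W^y_s(\tau-t,\tilde X_t)$ is bounded and has bounded drift. Its expected quadratic variation is therefore at most $C$. Let $K_t\ge1$ be the number of players with the same field and state as $i$ at time $t$. By symmetry they all have $I_j=I_i$, and they all flip at rate at least $\eta$. Therefore
\[
\eta\,\E\int_0^\tau K_tI_i^2\,dt\le C.
\]
Construct the process from independent Poisson clocks, two for each player: an error clock of rate $\eta$, and a clock of rate $C$ that is thinned to produce the controlled flips. Fix a state $s$. Player $j$ is certainly in state $s$ at time $t$ if she starts there and neither clock rings. The same holds if she starts at $-s$ and the only ring is one error. These events are independent across players and have probability at least $\eta t/C$. Since $\E[1/(1+B)]\le1/((n+1)\pi)$ for a binomial variable $B$ with parameters $(n,\pi)$, we get $\E[1/K_t]\le C/(N\eta t)$. By the Cauchy--Schwarz inequality, for every $t_0>0$,
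\[
\E\int_0^\tau I_i\,dt\le Ct_0+C\Big(\frac{\log^+(\tau/t_0)}{N\eta^2}\Big)^{1/2}.
\]
This proves the Claim.

\medskip
Put $\hat w_i(\x):=W^{y_i}_{x_i}(\x)$. By \eqref{obs}, $\hat w_i$ solves the $i$-th equation of \eqref{nash}, with the rates $u_j$, $j\ne i$, held fixed, up to an error $O(\eta+I_i)$. The function $v\mapsto\eta v+\frac12(v^+)^2$ has slope in $[\eta,C]$ on the relevant range. Thus $w_i-\hat w_i$ solves the backward equation of a process like $\tilde X$, with source $O(\eta+I_i)$ and value $0$ at $\tau=0$. The Claim gives $w_i-\hat w_i\to0$ uniformly, which is \eqref{rate}.

It follows that $u_i=(-x_iZ^{y_i})^++O(I_i)+o(1)$. Note that $-2x(-xZ)^+=Z-x|Z|$, and that the martingale part of $m^y$ has variance $O(1/N)$. Applying the Claim to the equilibrium process gives \eqref{drift}.\qed

\subsection*{Proof of Lemma \ref{lem:sand}}

Write $z=z(\tau-t,\ell+y)$. By Lemma \ref{lem:basic}(ii) and the Markov property,
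\[
\E\big(z-Z^y(\tau-t,X_t)\big)^+\le2\,\E(\ell-M)^+\to0.
\]
For $|m|\le1$ the map $Z\mapsto Z-m|Z|$ is nondecreasing and Lipschitz. So \eqref{drift} gives $dm^y\ge(z-m^y|z|)\,dt+dR'_t$, with $\sup_t|R'_t|=\op$. Integrating this linear inequality gives the lower bound on $m^y(X_\tau)$. Averaging over $y$ yields $M\ge\Phi(\ell)-\op$, so $\ell\ge\Phi(\ell)$. Since $\Phi(-1)\ge-1$, there is then a fixed point in $[-1,\ell]$. The upper bounds are proved in the same way.\qed

\subsection*{Proof of Proposition \ref{prop:hold}}

Fix $T>\tau_0$ and let $D(\tau,\x):=\E(\xi(X_\tau)-r)^+$. Then $0\le D\le2$ and $(\partial_\tau-\LL)D=0$.

\medskip\noindent
{\bf Claim.} There is $c\in(0,1)$ such that the following holds for $N$ large. If $\tau\in[\tau_0,T]$, $\xi(\x)\le r$ and $D(\tau,\x)\le c$, then $W^y_s(\tau,\x)\ge W^y_{-s}(\tau,\x^j)+2c$ for every $j$ and every field $y$ of the group.

{\it Proof.} Otherwise there are a convergent start with $D\to0$, and neighbors $\x_N'$ of $\x_N$, such that $\limsup\big(W^y_s(\x_N)-W^y_{-s}(\x'_N)\big)\le0$. By (H2) and Lemma \ref{lem:basic}(i), $W_s^y(\x_N)\ge\hat h-o(1)$. The neighbors form a convergent start with the same limit, so (H1) applies to them. Use Lemma \ref{lem:basic}(i) with
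\[
\bar W_s=\hat h,\qquad \bar W_{-s}=\hat h-z\big(\tau,(\hat h-h')/2\big),
\]
for which $\bar W_{-s}(0)=h'$. This gives $\limsup W^y_{-s}(\x_N')<\hat h$, a contradiction.

\medskip
Let $0<d\le c/3$ and $k_0:=\lfloor rn\rfloor$. On $\{k\le k_0\}$ compare $D$ with
\[
\psi:=d\,(1+\tau/T)+\chi,\qquad\chi:=d\,2^{k-k_0}.
\]
Note that $\psi\le c$. By (H0), $D<\psi$ at $\tau_0$ for $N$ large. Consider a first contact.
\begin{itemize}
\item Flips by non-members keep $k$ fixed, so they do not raise $D$.
\item By the Claim at the inward neighbors and \eqref{rate}, each of the $k$ inward flips has rate at least $c$. It lowers $D$ by at least $\chi/2$.
\item By the Claim at the contact point and \eqref{rate}, outward flips occur only by error. Each raises $D$ by at most $2\chi/d$, also when $k=k_0$.
\end{itemize}
Hence $d/T\le\chi\,(2N\eta/d-ck/2)$. For $N$ large the right side is negative if $k\ge k_0/2$, and exponentially small otherwise. So there is no contact, and $D\le3d$. As $d$ is arbitrary, $D\to0$ uniformly on $[\tau_0,T]\times\{\xi\le r\}$. The convergence of $M$ follows from (H2).\qed

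\subsection*{Proof of Proposition \ref{prop:sweep}}

Set $\kappa:=0$ if the group is one subpopulation, and $\kappa:=1/3$ otherwise. Choose $r_-\in(\kappa,r)$, $r''\in(r',r_1)$ and $\beta\ge7$ with
\begin{equation}\label{beta}
r_-(1-6/\beta)(1-1/\beta)>\kappa.
\end{equation}
Put $v:=r_-/(2\log\beta)$ and define $L$ by $r+v\log L=r''$. We work on $\tau\in[\sigma,L\sigma]$, taking first $\sigma$ large and then $N$ large. The requirements on $N$ will be uniform for $\sigma$ in bounded sets. Let $\omega:=K/\sigma^2$.

\medskip\noindent
{\bf Step 1: deficits.} Lemma \ref{lem:basic}(i) and \eqref{Q} give $\Delta_y\delta-\omega\le h_y-W^y_s\le\delta$ on $\{\xi\le r_1\}$. For one subpopulation set
\[
d_1=d_2:=h_y-W^y_s+\omega,\qquad\theta:=1.
\]
For the whole population set
\[
d_1:=h_{\e_+}-W_s^{\e_+}+4\omega,\qquad d_2:=h_{-\e}-W_s^{-\e}+3\omega,\qquad\theta:=5.
\]
In both cases, on $\{\xi\le r_1\}$,
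\begin{equation}\label{comp}
\delta\,\min_y\Delta_y\le d_2\le d_1\le\theta d_2.
\end{equation}
Apply Lemma \ref{lem:basic}(ii) with $h=m_\infty+y$. For $\sigma$ large it gives, on the same set,
\begin{equation}\label{gap}
sZ^y\ge\frac3{2\tau}-\Lambda d_2,\qquad\Lambda:=C\sigma^{-1/2}.
\end{equation}
The sum $F:=d_1+d_2$ satisfies $(\partial_\tau-\LL)F\le0$. Moreover, $F(\sigma,\cdot)\le9\omega$ on $\{\xi\le r\}$.

\medskip\noindent
{\bf Step 2: a moving barrier.} Take a constant $B>\sup F$ and define
\[
\psi:=f(\tau)+\chi,\qquad f(\tau):=10\omega\Big(1+\frac\tau{L\sigma}\Big),\qquad\chi:=B\beta^{\,k-n(r+v\log(\tau/\sigma))}.
\]
Then $F<\psi$ everywhere at time $\sigma$, and
\begin{equation}\label{psit}
\partial_\tau\psi=f'-\frac{r_-}{2\tau}\,n\chi,\qquad f'>0.
\end{equation}
We show that there is no first contact. At a contact point $\chi<B$, so $\xi<r''$. Thus \eqref{comp} and \eqref{gap} hold at the point and at its neighbors. If $\xi<r_-$, then $\chi$ is exponentially small in $N$, and $\LL F\le CN\chi<\partial_\tau\psi$. So suppose $\xi\ge r_-$. Flips by non-members keep $k$ fixed and do not raise $F$. Below, $j\in\{1,2\}$ indexes the deficit of the flipping member, and $d_j'$, $F'$ are the values after her flip.

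\emph{Inward flips.} Here $d_j'\le F'\le f+\chi/\beta$, so $F$ drops by at least $(1-1/\beta)\chi$. Also $\chi\le F\le6d_2$, and $f\le1/(4\tau)$ for $\sigma$ large. By \eqref{rate} and \eqref{gap}, the rate is at least
\[
sZ^y+d_j-d_j'-o(1)\ge\frac1\tau+\Big(1-\Lambda-\frac6\beta\Big)d_2.
\]
The inward flips therefore contribute to $\LL F$ at most
\begin{equation}\label{gain}
-n r_-\Big(1-\frac1\beta\Big)\Big[\frac1\tau+\Big(1-\Lambda-\frac6\beta\Big)d_2\Big]\chi.
\end{equation}

\emph{Outward flips.} Errors contribute at most $N\eta\beta\chi$. By \eqref{rate}, and \eqref{gap} at the neighbor, the controlled rate is at most
\[
\big(d_j-(1-\Lambda)d_j'-1/\tau\big)^+.
\]
This vanishes unless $d'_j\le2d_j$ and $F\ge1/\tau$. The latter condition implies $F\le(1+\Lambda)\chi$ for $\sigma$ large, since $f\le20\omega$. By \eqref{comp}, $F'\le c_jd_j'$ with $c_1=2$ and $c_2=1+\theta$. So the controlled rate times the increase of $F$ is at most
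\[
\max_{t}\,(d_j-t)^+(c_jt-F)^++C\Lambda d_2F\le\frac{(c_jd_j-F)^2}{4c_j}+C\Lambda d_2F.
\]
For one subpopulation the square vanishes. For the whole population the two squared terms add up to
\[
\frac{(d_1-d_2)^2}8+\frac{(5d_2-d_1)^2}{24}\le\frac13\,d_2(d_1+d_2).
\]
This inequality holds because the left side is convex in $d_1$, with equality at $d_1=d_2$ and at $d_1=5d_2$. Each subpopulation in the group has $n(1+o(1))$ players. The outward flips therefore contribute at most
\begin{equation}\label{loss}
n(\kappa+C\Lambda)\,d_2\chi+N\eta\beta\chi,
\end{equation}
with $C$ independent of $\sigma$.

By \eqref{beta}, the terms with $d_2$ in \eqref{gain} and \eqref{loss} have a nonpositive sum for $\sigma$ large. Since $\eta\to0$, we obtain $\LL F\le-r_-n\chi/(2\tau)$. By \eqref{psit} this is less than $\partial_\tau\psi$, so there is no contact.

\medskip\noindent
{\bf Step 3: the trajectory.} At $\tau=L\sigma$ we now have $F\le21\omega$ on $\{\xi\le r'\}$, and hence $sZ^y\ge1/\tau$ there by \eqref{gap}. Letting $\sigma$ vary, we find $S\ge\tau_0$ such that, for each $T>S$ and $N$ large,
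\[
sZ^y\ge1/\tau\quad\text{on }[S,T]\times\{\xi\le r'\}.
\]
By \eqref{drift}, as long as the process stays in this set we have $d\xi\le-\xi\,dt/(T-t)+dR'_t$, with $\sup_t|R'_t|=\op$. So with probability tending to one it stays there until time $T-S$, and $\xi(X_{T-S})\le r'S/T+\op$. If $r'S/T<r$, we conclude by the Markov property and Proposition \ref{prop:hold}.\qed

\subsection*{Proof of Theorem \ref{th:coh}: coherence}

The balanced game is invariant under reversing all states and exchanging the two subpopulations. This map sends $(a,b)$ to $(b,a)$, so by uniqueness $Z^{-\e}(\tau,b,a)=-Z^{\e}(\tau,a,b)$. Since $m_N=b-a$, the sum $\Sigma:=Z^\e+Z^{-\e}$ vanishes on $\{m_N=0\}$.

Because $v\mapsto v|v|$ is odd and increasing, $(\partial_\tau-\LL)\Sigma=-c\,\Sigma$ for a bounded $c\ge0$. Also $\Sigma(0,\cdot)=4m_N$. A flip changes $m_N\in\frac2N\mathbb Z$ by $2/N$, so the process cannot jump over $\{m_N=0\}$. The Feynman--Kac formula, stopped on that set, gives $\Sigma\ge0$ on $\{m_N\ge0\}$. There the drift of $m_N$ in \eqref{drift} is
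\[
\tfrac12\Big[\Sigma-m^\e\big(|Z^\e|-|Z^{-\e}|\big)\Big]-m_N|Z^{-\e}|\ \ge\ -2(1+\e)\,m_N,
\]
because $\big||Z^\e|-|Z^{-\e}|\big|\le|\Sigma|=\Sigma$. Integrate up to the first time that $m_N=0$. With probability tending to one that time does not come before the horizon, and the stated bound follows. The argument applies to every convergent start with a positive limiting mean.

Now apply Lemma \ref{lem:sand}. We have $\ell>0$ and $\Phi(\ell)\le\ell$, while $\Phi(0)=m_0q(\e)>0$. So there is an equilibrium in $(0,\ell]$. Together with $\ell'\le\mup$, this proves the second statement.\qed

\subsection*{Three facts on the equilibria}

\noindent{\bf Fact 1.} Let $p=1/2$, $\Phi(-\e_+)>-\e_+$ and $\Phi(\e)<\e$. Then $\Phi$ has exactly one fixed point in $[-\e_+,\e]$, and $\Phi'<1$ at that point.

{\it Proof.} By \eqref{Phi}, $g(\mu):=\Phi(\mu)-\mu$ satisfies $g'''\ge0$ on this interval, so $g'$ is convex. If $g'\ge0$ at a zero of $g$, then $g'\ge0$ on one whole side of that zero. This contradicts the sign of $g$ at the corresponding endpoint. So $g'<0$ at every zero, and there is exactly one.\qed

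\medskip\noindent{\bf Fact 2.} If $\Phi(\e)>\e$, then $\mup>\e$, and every $\ell\ge\e$ with $\Phi(\ell)\le\ell$ satisfies $\ell\ge\mup$.

{\it Proof.} The function $\Phi(\mu)-\mu$ is concave on $[\e,\infty)$, positive at $\e$ and zero at $\mup$. Hence it is positive on $[\e,\mup)$.\qed

\medskip\noindent{\bf Fact 3.} Let $I$ be a compact interval containing neither $\e$ nor $-\e_+$. For $T$ large, uniformly in the initial condition, $I$ contains at most one equilibrium. Under \eqref{noise}, if $\operatorname{dist}(M,I)=\op$, then $M$ converges to an equilibrium in $I$.

Suppose moreover that $p=1/2$, $\e<1$, $\e\le\e_+$ and $m_0>0$. Then for $T$ large the minimizer $m^*$ is unique if $\e\ne1/2$. It is the equilibrium near $0$ if $\e>1/2$, and the equilibrium $\mup$ near $1$ if $\e<1/2$.

{\it Proof.} On $I$ we have $\Phi'=O(T^{-2})$. The inequalities $\Phi(\ell)\le\ell$ and $\Phi(\ell')\ge\ell'$ of Lemma \ref{lem:sand} then force $\ell=\ell'$, and this point is the only fixed point in $I$.

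For the second part, \eqref{Phi} shows that as $T\to\infty$ one equilibrium tends to $1$ and one tends to $0$. The latter is positive because $\Phi(0)>0$. Any other positive equilibrium tends to $\e$. It remains to note that $J^{(-\e)}(\mu)=-|\mu-\e|+O(1/T)$.\qed

\subsection*{Proof of Theorem \ref{th:main}(i): the underdogs prevent polarization}

Since $\e_+>1$, Lemma \ref{lem:sand} gives, for every convergent start,
\begin{equation}\label{lag}
a(X_\tau)\le q(\e_+-1)+\op,\qquad\text{and hence}\qquad\E M^-\le C\tau^{-2}+o(1).
\end{equation}
Let the group be the underdogs, with $s=-1$ and $\xi=b$. Take $r=\e-1/2$, $\tau_0=0$ and $\hat m=\mlo$.

If $b\le r$, Fact 1 shows that $\mlo$ is the only equilibrium in $[-1,\e]$, and $\mlo\le b\le r$. Thus $\hat h=\e-\mlo\ge1/2$, and by Lemma \ref{lem:sand} (H1) holds with $h'=1-\e$. If $b(X_\tau)\le r+\op$, then $\ell'\le r$. The inequality $\Phi(\ell')\ge\ell'$ then forces $\ell'\le\mlo$, which is (H2).

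Take $m_\infty=0$, so that $\delta=\E M^+$. On $\{b\le r\}$, Proposition \ref{prop:hold} gives $M\to\mlo\le q(1/2)$. This is the second part of \eqref{Q}. The first part holds at all configurations, by \eqref{lag} and the inequality
\[
\e-|M-\e|\ge(2\e-1)M^+-M^-,\qquad|M|\le1.
\]
Proposition \ref{prop:sweep} with $r'=2$ and $r_1=3$ gives $m_N(T)\le r+\op$ for $T$ large. Fact 3 with $I=[-1,r]$ completes the proof.\qed

\subsection*{Proof of Theorems \ref{th:main}(ii) and \ref{th:weak}: polarization}

Here $\e<1/2$. Throughout we take $s=1$, $\hat m=\mup$ and $m_\infty=1$, so that $\delta=\E(1-M)$. For $-\e_+\le\ell<\e$, formula \eqref{Phi} gives
\begin{equation}\label{refl}
\Phi(\ell)+\Phi(1-\ell)\ge1+(2b-1)\,q(\e-\ell)-2a\,q(\e_++\ell).
\end{equation}
Suppose that the right side is at least $1$ and that $\Phi(\ell)\le\ell$. Then $\Phi(1-\ell)\ge1-\ell$, so $\mup\ge1-\ell$. Equivalently,
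\begin{equation}\label{better}
\e-\ell\le(\mup-\e)-(1-2\e).
\end{equation}
We shall also use the following inequalities, valid for $|M|\le1$:
\begin{equation}\label{proxy}
1+\e_+-|M+\e_+|\ge(1-M)-2M^-,\qquad1-\e-|M-\e|\ge(1-2\e)(1-M)-2M^-.
\end{equation}

\medskip\noindent
{\bf Case (a).} Let the group be the whole population, so that $\xi=1-m_N$. Take $r=1/2$ and $\tau_0=0$. Consider a convergent start with $b-a\ge1/2$, and let $\ell$ be as in Lemma \ref{lem:sand}.

We first show that $\ell\ge0$. In the balanced game this follows from the proof of Theorem \ref{th:coh}. If $\e_+>1$, it suffices to exclude an equilibrium $-x<0$. Since $a\le1/2$ and $b\ge2a$, such an equilibrium would satisfy $x\le1/2$ and
\[
0<x\le a\big[q(1-x)-2q(1/2+x)\big].
\]
Positivity of the bracket forces $x>1/4$. It also forces $q(1/2)>2q(1)$, that is, $\tau>\sqrt2$. But then $x\le q(1/2)/2<1/4$, a contradiction.

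Since $\Phi(\e)\ge b-a>\e$, Fact 2 gives $\mup>\e$ and (H2). For the favorites, (H1) holds with $h'=0$. For the underdogs, either $\ell\ge\e$, or the right side of \eqref{refl} is at least $1+(2b-2a-1)q(\e-\ell)\ge1$ and \eqref{better} holds. In both cases we have (H1). Proposition \ref{prop:hold} gives $m_N(T)\to\mup$ for all $T$, whenever $m_0>1/2$.

It remains to identify $m^*$. We have $-J^{(-\e)}(\mu)\le g(|\mu-\e|)$, with equality if $\mu>\e$, where
\[
g(h):=h-\frac{(1-m_0)h}{1+hT}
\]
is strictly increasing. By \eqref{better}, every positive equilibrium $\mu\ne\mup$ satisfies $|\mu-\e|<\mup-\e$. Hence $m^*=\mup$.

\medskip\noindent
{\bf Case (b).} Keep the same group. By (a) we may assume $m_0\le1/2$. Take $r_1=1-m_0/3$ and $r'=1-m_0/2$. On $\{\xi\le r_1\}$ we have $\E M^-\le C\tau^{-2}+o(1)$, by \eqref{lag} or by the proof of Theorem \ref{th:coh}. So \eqref{proxy} gives the first part of \eqref{Q}, with $\Delta_{\e_+}=1$ and $\Delta_{-\e}=1-2\e\ge1/5$. On $\{\xi\le1/2\}$ we have $M\to\mup\ge1/2$, and then $1-\mup\le2q(1/2-\e)$ by \eqref{Phi}. This is the second part of \eqref{Q}. Proposition \ref{prop:sweep} gives $m_N(T)\ge1/2-\op$ for $T$ large. Fact 3 with $I=[1/2,1]$ completes this case.

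\medskip\noindent
{\bf Case (c).} Let the group be the underdogs, so that $\xi=1-b$. Take $r=\tau_0=0.1$, and let $b\ge0.9$.

At $\tau=\tau_0$ we have $\Phi(-1)\ge0.9\,q(3/2)-q(19)>1/2$. Hence $\ell>\e$, and the bound on $m^{-\e}$ in Lemma \ref{lem:sand} gives (H0).

For $\tau\ge\tau_0$ we have $q(19)<1/8$ and $q(3/2)\ge6\,q(19)$. So $\Phi(\e)>3/4$, and the right side of \eqref{refl} is at least $1$ for all $\ell\in[-1,\e)$. This gives (H1), as in case (a). If $\xi(X_\tau)\le r+\op$, then $\ell>3/4$ by \eqref{lag}, and Fact 2 gives (H2).

Condition \eqref{Q} follows as in case (b), now at all configurations. The group is a single subpopulation, so any $\Delta_{-\e}=1-2\e>0$ is allowed. Proposition \ref{prop:sweep} and \eqref{lag} give $m_N(T)\ge3/4-\op$ for $T$ large, and Fact 3 applies.\qed

\subsection*{Proof of Theorem \ref{th:exact}: the game without errors}

This proof does not use Section \ref{sec:mech}. Let $\e\ge0.99$ and write $m:=b-a$, so that $m=m_N+o(1)$ uniformly. We have $|w_i|\le2$, and all flip rates are at most $5$. Fix $\rho:=10^{-6}$ and define the two corners
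\[
C_\pm:=\{1\mp m<2\rho\}.
\]
Away from the corners we compare with a smooth solution, by a localized form of the method of \cite{CDLL,BC,CP}. Inside the corners we use pivotal players.

\medskip\noindent
{\bf Step 1: a smooth branch.} For $\tau\ge2$ and $|\mu|\le1/4$, formula \eqref{Phi} gives $|\Phi|<1/6$ and $\Phi'\le4\tau(1+0.74\tau)^{-3}<1$. So there is a unique equilibrium $\tilde\mu(\tau,a,b)$ in $[-1/4,1/4]$. It is smooth and satisfies $|\tilde\mu|<1/6$.

For $\e=1$ and $|m|<1$, Fact 1 gives a unique equilibrium in $(-1,1)$ for every $\tau$, with $\Phi'<1$. By the implicit function theorem and compactness, there is $\e_0\in(0.99,1)$ with the following property. For $\e\ge\e_0$, the branch $\tilde\mu$ extends smoothly to $\{\tau\le3,\ 1-|m|\ge\rho e^{-19}\}$, with $|\tilde\mu|<\e$.

Differentiating $\tilde\mu=\Phi(\tilde\mu)$ gives
\[
\partial_\tau\tilde\mu+z(\tau,\e+\tilde\mu)\,a\,\partial_a\tilde\mu+z(\tau,\e-\tilde\mu)\,b\,\partial_b\tilde\mu=0.
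\]
Hence $\tilde w_i:=V_{x_i}(\tau,\tilde\mu+y_i)$ solves \eqref{nash} up to $o(1)$, and $\nabla^j\tilde w_i=O(1/N)$ for $j\ne i$. Subtracting the equations, the errors $\zeta_i:=w_i-\tilde w_i$ satisfy
\begin{equation}\label{err}
|(\partial_\tau-\LL)\zeta_i|\le C\bar\zeta+o(1),
\end{equation}
where $\bar\zeta$ is the maximum of all $|\zeta_j|$ over the configuration and its neighbors.

\medskip\noindent
{\bf Claim.} Let each of $\phi_1,\phi_2$ be the sum of a smooth function of $\tau\in[\tau',\tau'']$ and an affine function of $(a,b)$, and let $\phi:=\max(\phi_1,\phi_2)$. Suppose that:
\begin{itemize}
\item $\tilde\mu$ is defined near $\{\phi\le0\}$, and $\max_i|\zeta_i|\to0$ uniformly on that set at time $\tau'$;
\item for some $\iota>0$ and $l=1,2$, we have $(\partial_\tau-\LL)\phi_l\ge0$ on $\{\phi\le0,\ \phi_l\ge-\iota\}$.
\end{itemize}
Then $\max_i|\zeta_i|\to0$ uniformly on compact subsets of $\{\phi<0\}$.

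{\it Proof.} For $d>0$ let $\Psi:=e^{K\tau}\big(d+5e^{\sqrt N\phi_1}+5e^{\sqrt N\phi_2}\big)$. A second order expansion gives $(\partial_\tau-\LL)\Psi\ge(K-C)\Psi-o(1)$ on $\{\phi\le0\}$. Since $|\zeta_i|\le4$, a first contact of some $\pm\zeta_i$ with $\Psi$ can occur only in $\{\phi<0\}$. There $\bar\zeta\le2\Psi$, which contradicts \eqref{err} when $K$ is large. The choice of $K$ does not depend on $d$, and the Claim follows.

\medskip
Apply the Claim on $[0,3]$ with $\phi_{1,2}=\rho e^{6(\tau-3)}-(1\mp m)$. Its drift condition holds because $\pm\LL m\le5(1\mp m)$. We obtain
\begin{equation}\label{outside}
w_i-\tilde w_i\to0\quad\text{uniformly on }\{\tau\le3,\ 1-|m|\ge3\rho/2\}.
\end{equation}
This covers the \emph{boundary} of $C_\pm$, meaning the configurations outside a corner that have a neighbor in it.

\medskip\noindent
{\bf Step 2: the underdogs leave $C_+$.} Let $i$ be an underdog. Define
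\[
\bar w:=0.01+\eta\tau+\begin{cases}1&\text{if }x_i=-1,\\ \tau/(2+\tau)&\text{if }x_i=1.\end{cases}
\]
This is a supersolution of the $i$-th equation of \eqref{nash}, and it dominates $w_i$ on $C_+$ at $\tau=0$. It also dominates $w_i$ on the boundary of $C_+$ for $\tau\le3$. Indeed, there $h:=\e-\tilde\mu\le1+3\rho$, and by \eqref{outside} the two values of $w_i$ are $h$ and $h(h\tau-1)/(h\tau+1)$, up to $o(1)$. By comparison, on $C_+$ and its boundary,
\begin{equation}\label{upper}
w_i\le0.62\qquad\text{if }x_i=1\text{ and }\tau\le3.
\end{equation}

Let $n$ be the number of underdogs and $k:=nb$. We claim that for $\tau\in[2,3]$, on $C_+$, every underdog with $x_i=-1$ satisfies
\[
w_i>\psi:=0.8-0.01(\tau-2)-\chi,\qquad\chi:=3\cdot100^{\,k-n(1-2\rho+0.01(\tau-2))}.
\]
This holds at $\tau=2$, where $\chi\ge3$. It holds on the boundary, where $w_i\ge\e-1/6-o(1)>0.8$. At a first contact we have $\chi\le3$, and the terms of \eqref{nash} are bounded as follows.
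\begin{itemize}
\item Flips of favorites keep $k$ fixed and do not lower $w_i$.
\item An underdog at $+1$ obtains at least $0.79-\chi/100\ge0.76$ by flipping. By \eqref{upper} her rate is at least $0.14$. There are $k\ge(1-2\rho)n$ such players, and each of their flips raises $w_i$ by at least $0.99\chi$.
\item At most $2\rho n$ underdogs are at $-1$, and a flip by one of them other than $i$ lowers $w_i$ by at most $100\chi$.
\end{itemize}
Therefore $\partial_\tau w_i\ge(0.13-1000\rho)\,n\chi-4\eta$. On the other hand, $\partial_\tau\psi\le0.05\,n\chi-0.01$. This excludes a contact and proves the claim.

For $\tau\in[2.5,3]$, $\chi$ is exponentially small at all configurations. So in $C_+$ an underdog at $-1$ has $w_i\ge0.78$. By \eqref{upper}, underdogs in $C_+$ then flip down at rate at least $0.1$, and flip up only by error. By \eqref{outside} the same is true outside both corners. By symmetry of the argument, for these $\tau$ and outside $C_+$, favorites flip up at rate at least $0.1$ and flip down only by error.

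\medskip\noindent
{\bf Step 3: conclusion.} Apply the Claim on $[2.5,3]$ with
\[
\phi_1=b-0.99-0.04(\tau-2.5),\qquad\phi_2=a-0.99-0.04(\tau-2.5).
\]
The initial condition follows from \eqref{outside}, and the drift condition from Step 2. At $\tau=3$ we have $\phi\le-0.01$ everywhere, so $w_i-\tilde w_i\to0$ at all configurations. The Claim with $\phi\equiv-1$ extends this to $[3,T]$.

Along the mean field trajectory associated with $\tilde\mu$, both $a$ and $b$ decrease, at relative rate at least $0.4$ while $\tau\le3$. So the trajectory stays inside the set on which convergence has been proved. Near it, the equilibrium rates converge uniformly to the smooth mean field rates. The law of large numbers for jump processes gives $m_N(T)\to\tilde\mu$.

Since $\Phi(0)>0$, the limit $\tilde\mu$ is the smallest positive equilibrium. For $\mu\le\e$ and $h=\e-\mu$,
\[
-J^{(-\e)}(\mu)=h-\frac{(1+m_0)h}{1+hT}.
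\]
This is convex in $h$, vanishes at $h=0$, and exceeds $0.3$ at $h=\e-\tilde\mu$. It is therefore strictly smaller at every other unpolarized coherent equilibrium. At a polarized one, $-J^{(-\e)}\le1-\e\le0.01$. Hence $m^*=\tilde\mu$.\qed

\subsection*{Proof of Theorem \ref{th:bias}: loss of coherence}

Let the group be the players with field $+\e$, with $s=1$ and $\xi=a$. Take $\tau_0=0$, $\hat m=\mup$ and $m_\infty=1$. Choose $r>0$ such that $\ell_0:=2p(1-r)-1>\e$.

If $a\le r$, the limiting initial mean $m$ is at least $\ell_0$. So $\Phi(\e)\ge m>\e$, and Fact 2 gives (H2). Since $A$ is odd and nondecreasing, for every $\mu$,
\[
\Phi(\mu)+\Phi(-\mu)=(2p-1)\big[A(\mu+\e)-A(\mu-\e)\big]+m\big[q(\mu+\e)+q(\mu-\e)\big]\ge0.
\]
Taking $\mu=\mlo$ gives $\Phi(-\mlo)\ge-\mlo$, so $\mlo\ge-\mup$. Thus (H1) holds with $\hat h=\mup+\e$ and $h'=\mup-\e$.

On $\{a\le r\}$, Proposition \ref{prop:hold} gives $M\to\mup\ge1-2q(\ell_0-\e)$. Moreover, $1+\e-|M+\e|\ge\e(1-M)$ for $|M|\le1$. So \eqref{Q} holds with $r_1=3$. Proposition \ref{prop:sweep} with $r'=2$ gives $m_N(T)\ge\ell_0-\op$ for $T$ large, from any initial condition. Fact 3 with $I=[\ell_0,1]$ completes the proof.\qed

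\end{document}
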